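\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\val}{val}

\title{Approximately Stable Lotteries over Group-Fair Matchings\\ with Overlapping Upper Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Items with strict preferences are assigned to platforms, and each platform caps the number of items it takes from each of several overlapping groups. Panda, Louis and Nimbhorkar seek individually fair distributions over such group-fair matchings, and leave open the case in which the platforms have preferences too. A basic obstacle is stability. When an item can lie in $\Delta$ groups, every group-fair matching may have a blocking coalition that multiplies some platform's utility by $\Omega(\Delta)$.

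We show that lotteries remove the dependence on $\Delta$. Call a distribution $\alpha$-stable if, for each platform, the expected utility of the best coalition it can form \emph{after seeing the matching} is at most $\alpha$ times its expected utility. If utilities are additive and the platforms' positive values for each item agree up to a factor $R$, an $O(\log 2R)$-stable distribution over group-fair matchings exists. When the values agree, this is an absolute constant. For arbitrary monotone subadditive utilities we obtain $O(\log 2r)$, where $r$ is the largest number of items a platform can take. Both bounds are optimal if an item may be joined to a platform by several edges (contracts). At the cost of a factor $O(1/\delta^2)$ in stability, every item keeps a $1-\delta$ fraction of each of its top-$k$ probabilities under any prescribed distribution over group-fair matchings.

For additive utilities we also give a polynomial-time sampler. It loses a second factor $O(\log 2R)$, an arbitrarily small additive term, and the rounding factor of a single platform. The last is constant if all quotas are at least $\log 2\Delta$, or if each platform meets a bounded number of groups.
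\end{abstract}

\section{Introduction}

Schools, hospitals and employers often limit how many people they take from each of several groups. The groups usually overlap, because one person has a gender, a region, a field of study, and so on. Panda, Louis and Nimbhorkar \cite{PLN} model this as a bipartite matching problem between \emph{items} and \emph{platforms}, and call a matching \emph{group-fair} if it obeys all the limits. A single matching must disappoint some items, so they look for a distribution over group-fair matchings in which each item gets one of its top $k$ choices with a prescribed probability. In their model only the items have preferences. Matching with two-sided preferences is one of the open directions they list.

Once platforms have preferences, an assignment also has to be \emph{stable}. A platform should not gain much by replacing its items with a group-fair set of items that are all willing to join it. Overlapping groups make this impossible for a single matching. Kawase and Iwasaki \cite{KI} proved that with $\Delta$ attributes and additive utilities, the best factor by which this gain can be bounded is $\Theta(\Delta)$. Much of the literature therefore gives up the exact quotas and perturbs them instead \cite{NV18,NV19,Csaji,CMV}.

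Individual fairness already forces us to use a lottery. It is then natural to judge the platforms as the items are judged, by what they can expect from it. We let a platform see the realized matching and choose its best deviation, and we compare the expected value of that deviation with the expected value of what the platform is assigned. The quotas must hold in every realization.

\emph{Our aim is a distribution over exactly group-fair matchings that nearly preserves individual fairness and is stable up to a factor that does not depend on the groups or on the size of the market.}

\subsection{An overview of our results and techniques}

We show that such distributions exist. For additive utilities the factor is $O(\log 2R)$, where $R$ measures how much the platforms disagree about the value of an item. It is a constant if platforms count their items, as the objective in \cite{PLN} does, or add up the scores of a common examination. For all monotone subadditive utilities the factor is $O(\log 2r)$, where $r$ is the largest capacity. A single matching cannot guarantee a factor below $\min\{R,r\}$, so the gain from randomization is exponential.

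Individual fairness is handled by a reduction. We construct approximately stable distributions that are \emph{sparse}: each platform is empty with probability close to one. The empty platforms can then follow any given individually fair distribution. An item accepts their offers only if it improves by doing so, and this creates no new blocking coalitions.

In a sparse distribution, a small random sample of platforms has to make the items happy enough that the other platforms cannot attract many of them. The sample follows a fractional plan, and by chance it misses some items. A missed item may be wanted by arbitrarily many platforms. In committee selection, Jiang, Munagala and Wang \cite{JMW} deal with missed voters by recursing on them with geometrically smaller budgets, and we use their idea. Two further difficulties arise in matching.

First, a platform can act only once, since the union of two group-fair sets need not be group-fair. The missed items reveal which platforms have acted, and a later sample cannot stand in for those platforms. We run two recursions on disjoint samples, neither of which sees the other. Each platform is accounted for by a recursion in which it does not act.

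Second, items are private goods. Making an item happier takes it from one platform and may give it to another that values it far less. We process the edges in tiers of increasing weight. Each tier is planned from the outcomes of tiers at least two below it, and from only the \emph{plan} of the tier just below. This delay keeps the plan independent of the choices of the platforms that carry it out.

\section{Related Work}

Matching under overlapping upper quotas was studied by Sankar, Louis, Nasre and Nimbhorkar \cite{SLNN}. Panda, Louis and Nimbhorkar \cite{PLN} added probabilistic individual fairness. They gave an exact algorithm for disjoint groups and an $O(\Delta\log(n/\epsilon))$ bicriteria approximation in general. Combining guarantees in expectation with guarantees in every realization is known as \emph{best of both worlds} fairness \cite{AFSV}.

Stable matchings under laminar quotas are well understood \cite{Huang,FK}. The work closest to ours is that of Kawase and Iwasaki \cite{KI}, whose notion of approximate stability we take in expectation. They combine deferred acceptance with online packing algorithms. For constraints given by $\Delta$ matroids, such as $\Delta$ attributes, they obtain the factor $\Delta$ for cardinality utilities, $(\sqrt\Delta+\sqrt{\Delta-1})^2$ for additive utilities and $4\Delta$ for submodular utilities. They also prove a lower bound of $\Delta$ for additive utilities. Their guarantees hold for a single matching, while ours hold in expectation and do not depend on $\Delta$.

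Another approach keeps stability exact and perturbs the constraints. Nguyen and Vohra \cite{NV18,NV19} do this by rounding a fractional solution obtained from Scarf's lemma \cite{Scarf}; see also \cite{Csaji,CMV}. We use Scarf's lemma in a similar way, but we enlarge the capacities of the \emph{items} and later resolve the conflicts. Existing work on lotteries in two-sided markets includes school choice \cite{ABCD} and discrete-concave valuations \cite{IK}, where stable matchings exist.

Stable lotteries over committees were introduced by Cheng, Jiang, Munagala and Wang \cite{CJMW}, and were rounded to $32$-approximately stable committees in \cite{JMW}. In their definition of a stable lottery the deviation is fixed before the draw, whereas ours is chosen after it. The minimax argument in Lemma~\ref{lem:lp}(a) and the geometric recursion in our sweeps are adapted from these two papers.

\section{Preliminaries}\label{sec:prelim}

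{\bf Our problem:} We are given a bipartite graph $G=(A\cup P,E)$ with $n$ items $A$ and $m$ platforms $P$, and groups $A_1,\dots,A_\chi\subseteq A$. Each item lies in at most $\Delta$ groups. We write $E_a$ and $E_p$ for the edges at $a$ and at $p$, and $a(e)$ for the item of the edge $e$. Parallel edges are allowed. They model different programs or terms at one platform, as in matching with contracts \cite{HM}.

A \emph{matching} $M\subseteq E$ has at most one edge $M(a)$ at each item $a$, and $M_p=M\cap E_p$. Each item has a strict order $\succ_a$ on $E_a$ and ranks being unmatched last.

\begin{definition}[\bf Group fairness]
Each platform $p$ has an integer quota $u_{p,h}$ for each group $A_h$. A set $S\subseteq E_p$ is \emph{feasible} if it has at most one edge at each item and at most $u_{p,h}$ edges at items of $A_h$, for every $h$. A matching is \emph{group-fair} if every $M_p$ is feasible.
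\end{definition}

A total capacity is a quota for the group $A$. We let $r\ge1$ be the largest size of a feasible set. There are no lower quotas in this paper. Our existence proofs use the quotas only through the fact that subsets of feasible sets are feasible.

\begin{definition}[\bf Utilities and spread]
Each platform has a monotone subadditive utility $f_p:2^{E_p}\to\mathbb R_{\ge0}$ with $f_p(\emptyset)=0$. The utilities are \emph{additive} if $f_p(S)=\sum_{e\in S}w_e$. They then have \emph{spread} at most $R\ge 1$ if there are scores $s_a>0$ and scales $c_p>0$ such that
\[
c_p\,s_{a(e)}\le w_e\le R\,c_p\,s_{a(e)}\qquad\text{for all $p$ and all $e\in E_p$ with $w_e>0$.}
\]
\end{definition}

Weights in $\{0,1\}$ and common scores both have spread $1$. Arbitrary weights in $\{0,1,\dots,R\}$ have spread at most $R$.

\begin{definition}[\bf Approximate stability]
The \emph{blocking value} of $p$ in $M$ is
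\[
B_p(M)=\max\{f_p(S): S\subseteq E_p\text{ is feasible and } e\succeq_{a(e)}M(a(e))\text{ for all }e\in S\}.
\]
A group-fair matching is \emph{$\alpha$-stable} if $B_p(M)\le\alpha f_p(M_p)$ for all $p$ \cite{KI}. A distribution over group-fair matchings is \emph{$\alpha$-stable} if
\[
\E[B_p(M)]\le\alpha\,\E[f_p(M_p)]\qquad\text{for every } p\in P .
\]
\end{definition}

\begin{definition}[\bf Preserving individual fairness]
A distribution $\cD$ \emph{$\delta$-preserves} a distribution $\cD_0$ if, for every item $a$ and every $k$,
\[
\Pr_{\cD}[a\text{ gets one of its top $k$ edges}]\ \ge\ (1-\delta)\Pr_{\cD_0}[a\text{ gets one of its top $k$ edges}].
\]
\end{definition}

If $\cD_0$ meets the individual fairness lower bounds $L_{a,k}$ of \cite{PLN}, then $\cD$ meets the bounds $(1-\delta)L_{a,k}$. The expected size of its matching is also at least $1-\delta$ times that of $\cD_0$. The model of \cite{PLN} allows upper bounds on these probabilities as well. We do not preserve those, since an upper bound of zero on a graph with one edge of positive value already rules out stability.

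{\bf Objective:} Given any distribution $\cD_0$ over group-fair matchings, find an $\alpha$-stable distribution that $\delta$-preserves it, with $\alpha$ as small as possible.

\subsection{Results}

\subsubsection{Known limitations}
The following is essentially the lower bound of \cite[Theorem 9]{KI}. We give an instance in Section~\ref{sec:lower} to record the values of $R$ and $r$.

\begin{observation}\label{obs:det}
For every integer $q\ge2$ there is an instance with additive utilities, no parallel edges, spread at most $q$, $r=q$ and $\Delta=q+1$, in which no matching is $\alpha$-stable for any $\alpha<q$.
\end{observation}

There is also a computational limit. With one platform and unit weights, sampling from an $\alpha$-stable distribution approximates the largest feasible set within a factor $\alpha$. That problem is hard to approximate within a factor nearly linear in $\Delta$ \cite{SLNN}. An efficient algorithm must therefore pay for the difficulty of a single platform.

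\subsubsection{Existence and algorithmic results}
In the next three theorems, $\cD_0$ is any distribution over group-fair matchings and $\delta\in(0,1]$. Taking $\delta=1$ drops the individual fairness requirement.

\begin{theorem}[\bf Additive utilities]\label{thm:R}
If the utilities are additive with spread at most $R$, there is an $O(\log(2R)/\delta^2)$-stable distribution over group-fair matchings that $\delta$-preserves $\cD_0$.
\end{theorem}

\begin{theorem}[\bf Subadditive utilities]\label{thm:r}
For all monotone subadditive utilities, there is an $O(\log(2r)/\delta^2)$-stable distribution over group-fair matchings that $\delta$-preserves $\cD_0$.
\end{theorem}

Let $u_{\min}$ be the smallest positive quota, and let $g$ be the largest number of groups that meet the neighborhood of one platform.

\begin{theorem}[\bf Polynomial time]\label{thm:alg}
Suppose that the utilities are additive, that scores witnessing spread at most $R$ are given, and that we can sample from $\cD_0$. Let $\beta=O(\Delta^{1/u_{\min}})$, or $\beta=1$ if $g$ is bounded by a constant. For any $\epsilon\in(0,1]$ we can sample, in time polynomial in the input size, $1/\delta$ and $1/\epsilon$, from a distribution over group-fair matchings that $\delta$-preserves $\cD_0$ and satisfies
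\[
\E[B_p(M)]\le O\!\left(\frac{\beta\log^2(2R)}{\delta^2}\right)\E[f_p(M_p)]+\epsilon\max_{e\in E_p}w_e\qquad\text{for every }p.
\]
\end{theorem}

The logarithms in Theorems~\ref{thm:R} and~\ref{thm:r} cannot be improved in our model. We do not know whether they are needed in graphs without parallel edges.

\begin{theorem}[\bf Lower bound, with parallel edges]\label{thm:lower}
For every integer $q\ge2$ there is an instance with parallel edges, additive utilities, spread at most $2^q$ and $r=2^{q-1}$, in which no distribution is $(q/2)$-stable.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
 & Utilities & Stability factor & Guarantee\\
\hline
\cite{KI}, $\Delta$ attributes & additive, submodular & $\Theta(\Delta)$ & one matching\\
\hline
Theorem~\ref{thm:R} & additive & $O(\log 2R)$ & in expectation\\
\hline
Theorem~\ref{thm:r} & subadditive & $O(\log 2r)$ & in expectation\\
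\hline
Theorem~\ref{thm:alg} (efficient) & additive & $O(\beta\log^2 2R)$, additive $\epsilon$ & in expectation\\
\hline
\end{tabular}
\caption{Comparison for constant $\delta$. No quota is violated in any row.}
\end{table}

\subsection{Reduction to sparse distributions}

Define $b_p(M)$ in the same way as $B_p(M)$, but with $\succ$ in place of $\succeq$. By subadditivity and monotonicity,
\begin{equation}\label{eq:strict}
B_p(M)\le b_p(M)+f_p(M_p).
\end{equation}
A distribution $\cS$ over group-fair matchings is \emph{$\gamma$-sparse} if $\Pr_{N\sim\cS}[N_p\ne\emptyset]\le\gamma$ for every $p$.

\begin{lemma}\label{lem:overlay}
Let $\gamma=\delta/2$. Suppose that $\cS$ is $\gamma$-sparse and that $\E[b_p(N)]\le\kappa\,\E[f_p(N_p)]+\epsilon_p$ for all $p$, where $N\sim\cS$. From one sample of $\cS$ and one of $\cD_0$ we can produce a group-fair matching $M$ whose distribution $\delta$-preserves $\cD_0$ and satisfies $\E[B_p(M)]\le(1+\kappa/\gamma)\,\E[f_p(M_p)]+\epsilon_p$ for all $p$.
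\end{lemma}

\begin{proof}
Draw $N\sim\cS$ and $M^0\sim\cD_0$ independently. With probability $\gamma$ output $M=N$. Otherwise, every platform with $N_p=\emptyset$ offers the edges of $M^0_p$, and an item $a$ accepts if it prefers the offer to $N(a)$. Each $M_p$ is a subset of $N_p$ or of $M^0_p$, so $M$ is group-fair.

Fix $M^0$ and an item $a$ that it matches. The edge $M^0(a)$ is offered with probability at least $(1-\gamma)^2\ge1-\delta$, and then $M(a)\succeq_a M^0(a)$. Hence $\cD_0$ is $\delta$-preserved.

We always have $M(a)\succeq_a N(a)$ for all $a$, so $b_p(M)\le b_p(N)$. Also $\E[f_p(M_p)]\ge\gamma\,\E[f_p(N_p)]$. Now apply \eqref{eq:strict}.
\end{proof}

\section{$O(\log R)$-Stable Distributions for Additive Utilities}\label{sec:R}

Theorems~\ref{thm:R} and~\ref{thm:alg} follow from Lemma~\ref{lem:overlay} and the next theorem. Efficient $\beta$-relaxations are defined in Section~\ref{sec:plans}, where we also construct them for the values of $\beta$ in Theorem~\ref{thm:alg}.

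\begin{theorem}[Sparse version of Theorems~\ref{thm:R} and~\ref{thm:alg}]\label{thm:sparse}
Let the utilities be additive with spread at most $R$. Let $\gamma\in(0,1]$ and $\tau=\lceil\ln(256R^3)\rceil$.
\begin{enumerate}
\item[(a)] There is a $\gamma$-sparse distribution with $\E[b_p(N)]\le(36\tau/\gamma)\,\E[f_p(N_p)]$ for all $p$.
\item[(b)] Given the scores and an efficient $\beta$-relaxation, we can sample, in time polynomial in the input size, $\beta$, $1/\gamma$ and $1/\epsilon$, from a $\gamma$-sparse distribution with
\[
\E[b_p(N)]\le\frac{432\,\beta\,\tau\lceil\log_2 2R\rceil}{\gamma}\,\E[f_p(N_p)]+\epsilon\max_{e\in E_p}w_e\qquad\text{for all }p.
\]
\end{enumerate}
\end{theorem}

For example, $R=\gamma=1$ and \eqref{eq:strict} give a $217$-stable distribution. We have not optimized the constants.

Edges of weight zero, and edges that are infeasible on their own, do not affect $b_p$. We delete them for the rest of this section, together with any platforms left without edges.

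\subsection{Model Formulation}\label{sec:plans}

\begin{definition}[\bf Relaxation]
A \emph{$\beta$-relaxation}, where $\beta\ge1$, gives each platform a down-closed polytope $Q_p\subseteq[0,1]^{E_p}$ that contains the indicator vectors of its feasible sets, together with a randomized rounding procedure. The procedure turns $y\in Q_p$ into a feasible subset of the support of $y$ that contains each edge $e$ with probability at least $y_e/\beta$. The relaxation is \emph{efficient} if the vertices of $Q_p$ have polynomial bit size, and both rounding and linear optimization over $Q_p$ take polynomial time.
\end{definition}

The convex hulls of the feasible sets form a $1$-relaxation, which we call \emph{exact}. It is efficient for constant $g$. Indeed, dynamic programming over the $g$ group counts optimizes a linear function in time $n^{O(g)}\mathrm{poly}(|E|)$, and a point of the hull can then be decomposed into vertices \cite{GLS}.

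In general we use the natural linear program, with one constraint for each quota and each item, and round with alterations as in \cite{BKNS}. Let $q=\lceil \mathrm e\,(2\Delta)^{1/u_{\min}}\rceil$. Each item independently picks at most one of its edges to $p$, picking $e$ with probability $y_e/q$. We then delete all picked edges whose item lies in an overfull group. Given that $e$ is picked, a group with quota $u$ that contains $a(e)$ is overfull with probability at most $(u/q)^u/u!\le(\mathrm e/q)^u\le1/(2\Delta)$. So this is an efficient relaxation with $\beta=2q=O(\Delta^{1/u_{\min}})$.

Fix a relaxation and let $Q=\prod_pQ_p$. For $X\subseteq E$ and nonnegative edge weights $\omega$, write $x(X)=\sum_{e\in X}x_e$ and
\[
\val^\omega_p(X)=\max_{y\in Q_p}\sum_{e\in X\cap E_p}\omega_ey_e,\qquad \val^\omega(X)=\sum_p\val_p^\omega(X).
\]
These functions are monotone and subadditive in $X$. We write $s$ for the edge weights $s_{a(e)}$.

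\begin{definition}[\bf Plan]
A \emph{plan} on $H\subseteq E$ with capacity $C>0$ is a vector $x\in Q$ supported on $H$ with $x(E_a)\le C$ for all $a$. An item is \emph{saturated} if $x(E_a)=C$. Its \emph{cutoff} is then its least preferred edge in the support of $x$; other items have no cutoff. An edge $e\in H$ is \emph{exposed} if $a(e)$ is unsaturated or strictly prefers $e$ to its cutoff. The plan is \emph{$\theta$-good} for $\omega$ if its set $X$ of exposed edges satisfies
\[
\val^\omega(X)\le\theta\,\langle\omega,x\rangle .
\]
\end{definition}

If a saturated item receives an edge from the support of a plan, then every edge of $H$ that it would rather have is exposed. A good plan pays for those edges.

We use Scarf's lemma \cite{Scarf} in the following form (see \cite{NV18}). Let $\mathbf A$ be a nonnegative matrix with no zero column, let $\mathbf b>0$, and give each row a strict order on the columns in which it is positive. Then there is $z\ge0$ with $\mathbf Az\le\mathbf b$ such that every column $j$ is \emph{dominated}. This means that some tight row $i$ with $\mathbf A_{ij}>0$ ranks every column $j'$ with $\mathbf A_{ij'}z_{j'}>0$ at least as high as $j$.

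\begin{lemma}\label{lem:scarf}
Use the exact relaxation. For any $H$, $C$ and utilities $f_p$, there are distributions $\mu_p$ over the feasible subsets of $H\cap E_p$ whose marginals form a plan on $H$ with capacity $C$, and such that $f_p(S)\le f_p(S')$ whenever $S\subseteq E_p$ is a feasible set of exposed edges and $\mu_p(S')>0$. In particular, a $1$-good plan exists for any weights $\omega$.
\end{lemma}

\begin{proof}
Take a column $(p,S)$ for each feasible $S\subseteq H\cap E_p$, including $S=\emptyset$. It has a $1$ in the row of $p$ and in the rows of the items of $S$. The row of $p$ has right-hand side $1$ and orders its columns by $f_p(S)$. The row of $a$ has right-hand side $C$ and orders its columns by the preference of $a$ for its edge in $S$. Break ties arbitrarily.

Let $z$ be given by Scarf's lemma. Only the row of $p$ can dominate $(p,\emptyset)$, so this row is tight and $\mu_p(S)=z_{(p,S)}$ is a distribution. Let $S$ consist of exposed edges. An item of $S$ is unsaturated or prefers its edge in $S$ to its cutoff, so its row does not dominate $(p,S)$. Hence the row of $p$ does, which is the first claim. For the second, take $f_p(S)=\sum_{e\in S}\omega_e$, average over $S'\sim\mu_p$ and sum over $p$.
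\end{proof}

\begin{lemma}\label{lem:lp}
For any relaxation, $H$ and $C$, the following plans exist. They can be computed in polynomial time if the relaxation is efficient.
\begin{enumerate}
\item[(a)] A $2$-good plan for the weights $s$.
\item[(b)] A $12J$-good plan for $\omega$, if $J\ge1$ is an integer and, for some $\rho>0$, we have $\rho\le\omega_e/s_{a(e)}<2^J\rho$ for all $e\in H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Q_H$ be the set of vectors in $Q$ supported on $H$. Let $x(\succeq e)$ be the mass that $x$ puts on the edges that $a(e)$ weakly prefers to $e$. For $x,y\in Q_H$ put
\[
\Psi(x,y)=\sum_{e\in H}s_{a(e)}\,y_e\Big(1-\frac{x(\succeq e)}{2C}\Big)^+-\sum_a s_a\min\{x(E_a),C\}.
\]
This is continuous, convex in $x$ and affine in $y$. Comparing a lower Riemann sum with its integral gives, for each item,
\[
\sum_{e\in E_a}y_e\Big(1-\frac{y(\succeq e)}{2C}\Big)^+\le\int_0^{y(E_a)}\Big(1-\frac z{2C}\Big)^+dz\le\min\{y(E_a),C\}.
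\]
So $\Psi(y,y)\le0$ for all $y$. By the minimax theorem some $\bar x\in Q_H$ has $\Psi(\bar x,y)\le0$ for all $y$. The set of such $\bar x$ is a polytope described by inequalities of polynomial bit size. We can separate over it by testing membership in $Q_H$ and maximizing $\Psi(\bar x,\cdot)$. So the ellipsoid method finds $\bar x$ when the relaxation is efficient \cite{GLS}.

Obtain $x$ from $\bar x$ by keeping, at each item $a$, the most preferred $\min\{\bar x(E_a),C\}$ units of mass. This is a plan, and each of its exposed edges has $\bar x(\succeq e)\le C$. In $\Psi(\bar x,y)$ the coefficient of such a $y_e$ is at least $s_{a(e)}/2$. Hence $\frac12\val^s(X)\le\langle s,x\rangle$.

(b) Assume $\rho=1$. Say that $e\in H$ has level $j\in\{0,\dots,J-1\}$ if $2^j\le\omega_e/s_{a(e)}<2^{j+1}$. For $j=0,1,\dots$ in turn, apply (a) with capacity $JC$ to those edges of level $j$ that their items strictly prefer to all their cutoffs from lower levels. Call the plan $y^j$ and its exposed edges $X_j$. Let $y=\frac1J\sum_jy^j\in Q$. Obtain $x$ from $y$ by keeping $\min\{y(E_a),C\}$ units of mass at each item, highest levels first.

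The successive cutoffs of an item improve. If $a$ is saturated for the last time at level $j$, this level alone contributes mass $C$ to $y$, so $x$ uses only levels $j$ and higher at $a$. Then $a$ is saturated in $x$, with a cutoff at least as good as all its cutoffs in the plans $y^{j'}$. So the set $X$ of exposed edges of $x$ lies in $\bigcup_jX_j$.

Let $m_{a,j}=y^j(E_a)/J\le C$ and $W_a=\sum_{e\in E_a}\omega_ex_e$. We claim that $\sum_j2^js_am_{a,j}\le3W_a$. This is clear if $x$ keeps all the mass at $a$. Otherwise let $j'$ be the lowest level that $x$ uses at $a$. The levels above $j'$ are kept entirely and contribute at most $W_a$. The others contribute at most $2^{j'+1}s_aC\le2W_a$. Therefore
\[
\val^\omega(X)\le\sum_j2^{j+1}\val^s(X_j)\le4J\sum_a\sum_j2^js_am_{a,j}\le12J\langle\omega,x\rangle.\qedhere
\]
\end{proof}

\subsection{Algorithm}

We first handle one weighted sum of the stability constraints. Fix multipliers $\lambda_p>0$ and put $\omega_e=\lambda_pw_e$ for $e\in E_p$. Let $D=2R$. An edge lies in \emph{tier} $t\in\mathbb Z$ if
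\[
D^t s_{a(e)}\le\omega_e<D^{t+1}s_{a(e)}.
\]
Since the spread is at most $R$, \emph{the edges of any one platform lie in at most two consecutive tiers}. Within a tier we have $\theta$-good plans for $\omega$, with $\theta=1$ for the exact relaxation (Lemma~\ref{lem:scarf}) or with $\theta=12\lceil\log_2D\rceil$ in general (Lemma~\ref{lem:lp}(b)). We fix a deterministic rule for choosing all plans. Put
\[
\pi_i=\gamma\,2^{-i-3}\quad(i\ge0),\qquad C_0=\frac{\beta\tau}{\pi_0},\qquad C_i=\frac{2\beta}{\pi_i}\quad(i\ge1).
\]

Each platform independently draws at most one \emph{role}. For each tier $t$ in which it has an edge, each \emph{side} $\sigma\in\{1,2\}$ and each $i\ge0$, it draws the role $(t,\sigma,i)$ with probability $\pi_i$. These probabilities sum to at most $2\cdot2\cdot\gamma/4=\gamma$. Each platform also has private coins for rounding. To \emph{play} a plan $x$, a platform rounds its part of $x$ and offers the resulting edges to their items.

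Algorithm~\ref{alg:main} makes two kinds of offers. \emph{Main offers} come from the roles with $i=0$ and produce the utility. \emph{Sweep offers} come from the roles with $i\ge1$ and deal with saturated items that were missed. The cutoff of $a$ in the main plan $x^t$ is \emph{confirmed} if $a$ receives a main offer in tier $t$. Empty tiers have no offers, cutoffs or missed items.

\begin{algorithm}[t]
\caption{Sparse-Matching$(\lambda)$}\label{alg:main}
Draw the roles\;
\For{each nonempty tier $t$, in increasing order}{
 Let the \emph{floor} of an item be the best of: being unmatched; its sweep offers and confirmed cutoffs from tiers $\le t-2$; and its cutoff in $x^{t-1}$, confirmed or not\;
 $H_t\leftarrow$ the edges of tier $t$ that their items strictly prefer to their floors\;
 $x^t\leftarrow$ a $\theta$-good plan for $\omega$ on $H_t$ with capacity $C_0$\;
 \For{$\sigma\in\{1,2\}$}{
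  The platforms with role $(t,\sigma,0)$ play $x^t$\;
  $F_{t,\sigma}\leftarrow$ the items saturated in $x^t$ that get none of these offers\;
  $T_{t,\sigma,1}\leftarrow F_{t-1,\sigma}\cup F_{t,\sigma}$\;
  \For{$i=1,2,\dots$, as long as $T_{t,\sigma,i}\ne\emptyset$}{
   $U_{t,\sigma,i}\leftarrow$ the platforms with an edge in tier $t$ that hold none of the roles $(t-1,\sigma,0)$ and $(t,\sigma,0),\dots,(t,\sigma,i-1)$\label{step:U}\;
   $x^{t,\sigma,i}\leftarrow$ a $2$-good plan for $s$, with capacity $C_i$, on all edges of tier $t$ between $T_{t,\sigma,i}$ and $U_{t,\sigma,i}$\;
   The platforms with role $(t,\sigma,i)$ play $x^{t,\sigma,i}$\;
   $T_{t,\sigma,i+1}\leftarrow$ the items saturated in $x^{t,\sigma,i}$ that get none of these offers\;
  }
 }
}
For each item $a$, let $e^*(a)$ be its main offer of largest weight $\omega$, if it has one\;
Return the matching $N$ in which $a$ takes its favorite among $e^*(a)$ and its sweep offers\;
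\end{algorithm}

No item can be saturated once $C_i>|E|$, so each sweep ends after $O(\log 2|E|)$ rounds. A platform plays at most once, and only if it has a role. Hence $N$ is group-fair and its distribution is $\gamma$-sparse.

\subsection{Proof of Theorem~\ref{thm:sparse}}

The first lemma is the reason for the two sides and for the delay in the floors. Write $x^{t,\sigma,0}=x^t$.

\begin{lemma}\label{lem:indep}
For each $(t,\sigma,i)$ there is information $Z$ that determines $x^{t,\sigma,i}$, and also $T_{t,\sigma,i}$ if $i\ge1$, such that for every item $a$ and every $Y\subseteq E_a$,
\[
\Pr[\text{no platform with role $(t,\sigma,i)$ offers an edge of }Y\mid Z]\le\exp\!\big(-\pi_i\,x^{t,\sigma,i}(Y)/\beta\big).
\]
\end{lemma}

\begin{proof}
Call a platform \emph{old} if it has an edge in a tier $\le t-2$. An old platform has no edge in tier $t$. By induction over the tiers, the roles and coins of the old platforms determine everything that the algorithm does in tiers $\le t-2$. They therefore determine $x^{t-1}$, and then $x^t$. For $i=0$ let $Z$ consist of these roles and coins.

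For $i\ge1$ reveal in addition, for each platform that is not old, whether it holds one of the roles listed in step~\ref{step:U}. If it does, reveal its role and coins. This determines $F_{t-1,\sigma}$ and $F_{t,\sigma}$, the rounds of this sweep before round $i$, and then $T_{t,\sigma,i}$, $U_{t,\sigma,i}$ and $x^{t,\sigma,i}$. (If the sweep has ended, the plan is zero.)

In both cases $Z$ reveals a fixed function of the role and coins of each platform separately. So the platforms remain independent given $Z$. About a platform $p$ with an edge in the support of the plan, $Z$ says at most that $p$ does not hold certain other roles. Thus $p$ holds the role $(t,\sigma,i)$ with conditional probability at least $\pi_i$, and its coins are unrevealed. A feasible set has at most one edge at $a$, so $p$ offers an edge of $Y$ with probability at least $\pi_i\,x^{t,\sigma,i}(Y\cap E_p)/\beta$. Multiplying the complementary probabilities proves the lemma.
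\end{proof}

We compare both the utilities and the blocking values with
\[
\Gamma=\frac1{C_0}\,\E\sum_t\langle\omega,x^t\rangle .
\]
For a set $T$ of items write $s(T)=\sum_{a\in T}s_a$. The cost of the missed items will be bounded by
\[
\Lambda=\sum_{t,\sigma}D^{t+3}s(F_{t,\sigma}).
\]
An item saturated in $x^t$ contributes at least $D^ts_a$ to $\langle\omega,x^t\rangle/C_0$. By Lemma~\ref{lem:indep} it lies in $F_{t,\sigma}$ with conditional probability at most $\mathrm e^{-\tau}\le1/(32D^3)$. Summing over both sides,
\begin{equation}\label{eq:miss}
\E[\Lambda]\le\Gamma/16 .
\end{equation}

\begin{lemma}\label{lem:utility}
$\E\sum_p\lambda_pf_p(N_p)\ge\Gamma/4$.
\end{lemma}

\begin{proof}
Let $h_t(a)$ be the largest weight of a main offer to $a$ in tier $t$, or $0$ if there is none. For $z>0$ let $Y_z=\{e\in E_a:\omega_e\ge z\}$. Since $x^t(Y_z)\le C_0$, Lemma~\ref{lem:indep} and concavity give
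\[
\Pr[h_t(a)\ge z\mid Z]\ge1-\mathrm e^{-\tau x^t(Y_z)/C_0}\ge(1-\mathrm e^{-\tau})\,x^t(Y_z)/C_0 .
\]
Integrating over $z$ and summing, we get $\E\sum_{t,a}h_t(a)\ge\frac{255}{256}\Gamma$.

Suppose that $e^*(a)$ exists, and let $t^*$ be its tier. This is the last tier in which $a$ has a main offer. We have $\sum_{t<t^*}h_t(a)\le\sum_{t<t^*}D^{t+1}s_a\le2D^{t^*}s_a$, so $\sum_th_t(a)\le3\,\omega_{e^*(a)}$.

The edge $e^*(a)$ is above the floor of $a$ in tier $t^*$, so it beats all sweep offers from tiers $\le t^*-2$. If $N(a)\ne e^*(a)$, then $a$ therefore has a sweep offer in a tier $\ge t^*-1$. So $a\in F_{t,\sigma}$ for some $\sigma$ and some $t\ge t^*-2$, and $\omega_{e^*(a)}<D^{t^*+1}s_a\le D^{t+3}s_a$. The total weight of the edges $e^*(a)$ that are not taken is thus at most $\Lambda$. By \eqref{eq:miss},
\[
\E\sum_p\lambda_pf_p(N_p)=\E\sum_{e\in N}\omega_e\ge\Big(\frac13\cdot\frac{255}{256}-\frac1{16}\Big)\Gamma\ge\frac\Gamma4.\qedhere
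\]
\end{proof}

Let $X(N)$ be the set of edges $e$ with $e\succ_{a(e)}N(a(e))$, and put $\hat b_p(N)=\val^w_p(X(N))$. Then $b_p(N)\le\hat b_p(N)$. Let $X_t$ and $X_{t,\sigma,i}$ be the sets of exposed edges of $x^t$ and of $x^{t,\sigma,i}$.

\begin{lemma}\label{lem:exposed}
Every edge of $X(N)$ in tier $t$ lies in $X_t$ or in some $X_{t,\sigma,i}$ with $i\ge1$.
\end{lemma}

\begin{proof}
By construction $N(a)$ is at least as good as every sweep offer to $a$. It is also at least as good as every confirmed cutoff of $a$. Indeed, if $a$ has a confirmed cutoff in tier $t'$, then $e^*(a)$ exists and has tier $t^*\ge t'$. If $t^*=t'$, then $e^*(a)$ is in the support of $x^{t'}$, so it is at least as good as the cutoff. If $t^*>t'$, the cutoff is among the candidates for the floor in tier $t^*$, and $e^*(a)$ is above that floor.

Now let $e\in X(N)$ join $a$ to $p$ and lie in tier $t$. Choose a side $\sigma$ on which $p$ has no role.

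If $a\notin F_{t-1,\sigma}\cup F_{t,\sigma}$, any cutoffs that $a$ has in $x^{t-1}$ and $x^t$ are confirmed. So $N(a)$ is at least as good as the floor of $a$ in tier $t$, and as its cutoff in $x^t$ if there is one. Hence $e\in H_t$ and $e\in X_t$.

Otherwise let $i$ be the last round with $a\in T_{t,\sigma,i}$. By the choice of $\sigma$ we have $p\in U_{t,\sigma,i}$, so $e$ is among the edges on which $x^{t,\sigma,i}$ is a plan. Since $a\notin T_{t,\sigma,i+1}$, either $a$ is unsaturated in this plan or it gets a sweep offer at least as good as its cutoff. In both cases $e\in X_{t,\sigma,i}$.
\end{proof}

\begin{lemma}\label{lem:block}
$\E\sum_p\lambda_p\hat b_p(N)\le9\,\theta\beta\tau\,\Gamma/\gamma$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:exposed} and subadditivity,
\[
\sum_p\lambda_p\hat b_p(N)=\val^\omega(X(N))\le\sum_t\val^\omega(X_t)+\sum_{t,\sigma}D^{t+1}\sum_{i\ge1}\val^s(X_{t,\sigma,i}).
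\]
The main plans are $\theta$-good, so the first sum has expectation at most $\theta C_0\Gamma=8\theta\beta\tau\Gamma/\gamma$.

The sweep plans are $2$-good, so $\val^s(X_{t,\sigma,i})\le2C_i\,s(T_{t,\sigma,i})$, where $C_i=16\beta2^i/\gamma$. Lemma~\ref{lem:indep} gives $\E[s(T_{t,\sigma,i+1})]\le\mathrm e^{-2}\,\E[s(T_{t,\sigma,i})]$. Hence
\[
\E\sum_{i\ge1}\val^s(X_{t,\sigma,i})\le\frac{64\beta}{\gamma\,(1-2\mathrm e^{-2})}\,\E[s(T_{t,\sigma,1})]\le\frac{88\beta}\gamma\,\E[s(F_{t-1,\sigma})+s(F_{t,\sigma})].
\]
Since $D+D^2\le D^3$, the second sum has expectation at most $(88\beta/\gamma)\,\E[\Lambda]$. By \eqref{eq:miss} this is at most $5.5\beta\Gamma/\gamma$. The lemma follows because $\theta\ge1$ and $\tau\ge6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $\kappa=36\theta\beta\tau/\gamma$. By Lemmas~\ref{lem:utility} and~\ref{lem:block}, for every $\lambda>0$ the output of Algorithm~\ref{alg:main} satisfies
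\begin{equation}\label{eq:sum}
\E\sum_p\lambda_p\big(\hat b_p(N)-\kappa f_p(N_p)\big)\le0 .
\end{equation}
We pass to individual platforms by multiplicative weights. Let $W_p=\sum_{e\in E_p}w_e$, let $0<\eta\le1/2$ and let $L=\lceil\eta^{-2}\ln2m\rceil$. Start with $v^1_p=1$. In iteration $\ell=1,\dots,L$, run Algorithm~\ref{alg:main} with fresh randomness and $\lambda_p=v_p^\ell/W_p$ to get $N^\ell$, and set
\[
\xi_p^\ell=\frac{\hat b_p(N^\ell)-\kappa f_p(N_p^\ell)}{\kappa W_p}\in[-1,1],\qquad v_p^{\ell+1}=v_p^\ell\,(1+\eta\,\xi_p^\ell).
\]
Output $N=N^\ell$ for a uniformly random $\ell$. Each $N^\ell$ is $\gamma$-sparse given the earlier iterations, so $N$ is $\gamma$-sparse.

The standard regret bound \cite{AHK} states that, for every $p$ and every sequence of gains in $[-1,1]$,
\[
\sum_\ell\xi_p^\ell\le\sum_\ell\frac{\langle v^\ell,\xi^\ell\rangle}{\|v^\ell\|_1}+\eta L+\frac{\ln m}\eta .
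\]
By \eqref{eq:sum}, each term of the sum on the right has nonpositive expectation given the earlier iterations. Therefore
\[
\E[b_p(N)]\le\E[\hat b_p(N)]\le\kappa\,\E[f_p(N_p)]+2\eta\kappa W_p .
\]
For (a), use the exact relaxation with $\theta=\beta=1$ and let $\eta\to0$. The $\gamma$-sparse distributions form a compact set, and any limit point has the required property. For (b), use $\theta=12\lceil\log_22R\rceil$ and $\eta=\epsilon/(2\kappa|E|)$. All plans and all values $\hat b_p$ can then be computed in polynomial time.
\end{proof}

\section{$O(\log r)$-Stable Distributions for Subadditive Utilities}\label{sec:r}

Without a bound on the spread, one missed item may outweigh everything else. So we round a single plan in a way that misses no saturated item. Theorem~\ref{thm:r} follows from Lemma~\ref{lem:overlay} and the next theorem. Throughout this section $K=\lceil50\ln r\rceil+300$.

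\begin{theorem}[Sparse version of Theorem~\ref{thm:r}]\label{thm:sparse-r}
For monotone subadditive utilities and $\gamma\in(0,1]$, there is a $\gamma$-sparse distribution with $\E[b_p(N)]\le(2K/\gamma)\,\E[f_p(N_p)]$ for all $p$.
\end{theorem}

The rounding uses the known technique of repeated halving with the Lov\'asz Local Lemma; see, for example, \cite{BPRS}. We need the Local Lemma in this form \cite{AS}. Suppose that each of finitely many events is determined by some independent variables and shares variables with at most $d$ of the events, itself included. If each has probability at most $1/(\mathrm e d)$, then all of them can be avoided.

\begin{lemma}\label{lem:lll}
Let each platform have a distribution $\nu_p$ over its feasible sets. Suppose that the \emph{load} $\ell_a=\sum_p\Pr_{S\sim\nu_p}[S\cap E_a\ne\emptyset]$ is at most $K$ for each item. Then there is a joint distribution of sets $(S_p)_{p\in P}$ with $S_p\sim\nu_p$, in which the number $d_a$ of sets with an edge at $a$ always satisfies $|d_a-\ell_a|<K$, for every $a$.
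\end{lemma}

\begin{proof}
Call a tuple $(S_p)$ good if $|d_a-\ell_a|<K$ for all $a$. The marginals of distributions over good tuples form a closed set. So it suffices to realize every family of distributions $\nu'_p$ that has dyadic probabilities and whose loads are within $1$ of the $\ell_a$. We round such a family one binary digit at a time, and show that no load moves by more than $0.95K$ in total. In particular, all loads stay below $2K$.

Suppose that all probabilities are multiples of $2^{-j}$, where $j\ge1$. Each platform has an even number of sets whose probability is an odd multiple of $2^{-j}$. Pair them up. For each pair, a sign decides which set gains $2^{-j}$ and which loses it. Afterwards all probabilities are nonnegative multiples of $2^{-(j-1)}$.

An item meets at most $n_j=2^{j+1}K$ sets of positive probability. With independent uniform signs, its load changes by $2^{-j}$ times a sum of at most $n_j$ independent signs. By Hoeffding's inequality, this sum exceeds $\sqrt{2n_j\ln(4\mathrm e rn_j)}$ in absolute value with probability at most $1/(2\mathrm e rn_j)$. A pair meets at most $2r$ items, so the Local Lemma applies with $d=2rn_j$. It gives signs under which every load changes by at most
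\[
2\cdot2^{-j/2}\sqrt{K\big(\ln(8\mathrm e rK)+j\ln2\big)}.
\]
We use these signs or their negation, each with probability $1/2$. This preserves the expectation of every probability.

The weights $2^{-j/2}$, $j\ge1$, sum to $1+\sqrt2$, and the mean of $j$ under them is $2+\sqrt2$. By concavity of the square root, the total change of a load is at most
\[
2(1+\sqrt2)\sqrt{K(\ln r+\ln K+5.5)}.
\]
We have $\ln r\le K/50-6$ and $\ln K\le4.71+K/300$. Since $K\ge300$, this gives $\ln r+\ln K+5.5\le0.038K$, and the total change is at most $0.95K$. After the step $j=1$ each platform has a single set, and $|d_a-\ell_a|\le0.95K+1<K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse-r}]
Apply Lemma~\ref{lem:scarf} with $H=E$ and $C=K/\gamma$. Let $V_p$ be the least utility of a set in the support of $\mu_p$. Let $\nu_p$ follow $\mu_p$ with probability $\gamma$ and give the empty set otherwise. All loads are at most $K$, and saturated items have load exactly $K$. Draw $(S_p)$ by Lemma~\ref{lem:lll}, and let $p$ offer the edges of $S_p$. Every item gets fewer than $2K$ offers, and every saturated item gets at least one. Each item that has an offer accepts a uniformly random one, independently of the others. The resulting matching $N$ is group-fair, and its distribution is $\gamma$-sparse.

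Every saturated item gets an edge at least as good as its cutoff. So every edge that an item strictly prefers to its assignment is exposed, and $b_p(N)\le V_p$ always.

Given the offers, $p$ keeps the edges of $S_p$ independently, each with probability at least $1/(2K)$. As in \cite{Feige}, color the edges of $S_p$ independently and uniformly with $2K$ colors. By subadditivity and symmetry, one color class has expected utility at least $f_p(S_p)/(2K)$. By monotonicity the same holds for $N_p$. Hence $\E[f_p(N_p)]\ge\gamma V_p/(2K)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Our lower bound for distributions combines wage competition with a standard set cover gadget, the partition system of \cite{LY}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The platforms are $1,\dots,q$ and the items are the $n=2^q$ strings in $\{0,1\}^q$. Every pair of items is a group. Its quota at $p$ is $1$ if the two strings differ in coordinate $p$, and $2$ otherwise. So $p$ may take any set of items that agree in coordinate $p$, and $r=2^{q-1}$.

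Each item is joined to each platform by $n$ edges, of weights $1,\dots,n$. The spread is at most $n$. Items prefer smaller weights, which we may think of as higher wages, and break ties arbitrarily.

Let $M$ be a group-fair matching of total weight $W$. For each $p$ choose a bit $z_p$ that all the items of $p$ have in coordinate $p$. The item $(1-z_1,\dots,1-z_q)$ is then unmatched.

Fix a platform $p$. This unmatched item would accept the edge of weight $n$ to $p$. An item matched with weight $j\ge2$ strictly prefers the edge of weight $j-1$ to $p$. Fewer than $n$ items are matched, so these edges have total weight more than $W$. Coordinate $p$ splits them into two feasible sets, so $B_p(M)>W/2$. Summing over the platforms,
\[
\sum_pB_p(M)>\frac q2\sum_pf_p(M_p)
\]
for every group-fair $M$. Taking expectations shows that no distribution is $(q/2)$-stable.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:det}]
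The items form two chains $a_1,\dots,a_q$ and $a'_1,\dots,a'_q$. The groups are $A$ and the pairs $\{a_i,a'_j\}$. A platform $p$ values every item at $1$. It has quota $q$ for $A$ and quota $1$ for each pair, so it can take any subset of one chain.

For $1\le i<q$, a platform $p_i$ with all quotas equal to $1$ values $a_i$ at $q$ and $a_{i+1}$ at $1$. The list of $a_i$ is $p_{i-1}\succ p\succ p_i$, omitting platforms that do not exist. The second chain has its own copies of these platforms.

Suppose that $M$ is $\alpha$-stable with $\alpha<q$. No $p_i$ is empty, because $a_{i+1}$ ranks it first. So if $p$ holds $a_i$, then $p_i$ holds $a_{i+1}$, then $p_{i+1}$ holds $a_{i+2}$, and so on. The same is true in the second chain. Thus $p$ holds at most one item, and we may assume that it holds none from the first chain.

Now $a_1$ is available to $p_1$, so $p_1$ must hold it. Then $a_2$ is available to $p_2$, so $p_2$ must hold it, and so on, and $a_q$ is unmatched. All of $a_1,\dots,a_q$ prefer $p$ to their assignments. So $B_p(M)\ge q$ while $f_p(M_p)\le1$, a contradiction.
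\end{proof}

Some dependence on $\delta$ is also needed. Take one platform with one seat and two items, of weights $0$ and $1$, and let $\cD_0$ always seat the first. A distribution that $\delta$-preserves $\cD_0$ gives the platform expected utility at most $\delta$, while its blocking value is always $1$. So $\alpha\ge1/\delta$.

\section{Conclusion}

Under overlapping upper quotas, a lottery can keep every quota, nearly preserve any achievable top-$k$ probabilities, and be approximately stable in expectation. For constant $\delta$ and additive utilities, the factor is logarithmic in the smaller of the spread and the capacity, whatever the groups are.

Several questions remain. Our lower bound uses parallel edges, and a constant factor might hold for all additive utilities without them. The right dependence on $\delta$ lies between $1/\delta$ and $1/\delta^2$. Finally, the optimal bounds rely on Scarf's lemma, and we do not know how to attain them in polynomial time, even with an exact optimization oracle for each platform.

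\end{document}
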